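\documentclass[12pt]{amsart}
\usepackage{mathtools,amssymb,amsthm,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\clarke}{\partial_{\mathrm C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Every Fourier spectrum under some Clarke selection]{Every Fourier Spectrum Has Positive Probability under Some Clarke Selection in Single-Neuron Modular Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Neelakantan Memana's counterexample to Fourier alignment for one ReLU neuron cannot be upgraded to an almost-sure statement valid for all choices of Clarke trajectories. For every prime $p\ge5$ and every distribution of energy among the nonzero real frequency classes, some measurable choice of trajectories produces exactly that limiting spectrum on an open set of initial conditions. In particular, exact single-frequency alignment can have positive Gaussian probability, and this probability depends on the choice. In our limits one input vector carries the spectrum and the other two weight vectors are constant. An appendix shows that small-step gradient descent does not single out a choice. For $p\ge17$ there is an open set in which, for all sufficiently small steps, a fixed fraction of any given ball is dead at a fixed time, while another fixed fraction has loss strictly below chance. On that set gradient descent has no zero-step limit, even in measure.
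\end{abstract}
\maketitle

\section{Introduction}

Networks trained to add modulo a prime often represent their inputs by sinusoids. Nanda et al.\ \cite{nanda} found such representations in transformers. For two-layer networks with quadratic activation, Morwani et al.\ \cite{morwani} derived them from margin maximization, and He, Wang, Chen, and Yang \cite{he} analyzed the competition between frequencies at small initialization. The problem \cite{levine} asked whether even a single ReLU neuron, trained on the whole addition table, almost surely aligns with one frequency.

Neelakantan Memana \cite{memana} showed that it does not. The main theorem of that paper chooses Clarke trajectories which die on an open set of initial conditions. Its appendix removes the choice: on one open set every trajectory dies, and on another the trajectory is unique, memorizes one table entry, and has a flat limiting spectrum. This suggests two improvements, namely that alignment fails almost surely and that the choice of trajectory almost never matters. The purpose of this article is to show that, under the same conventions, the second is false and the first is false for some choices. In Section~\ref{sec:proof} we obtain any prescribed limiting spectrum, exactly, on an open set. In Appendix~\ref{app} we show that for $p\ge17$ no choice of trajectories is the small-step limit of gradient descent.

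Exact alignment imposes $3(p-3)$ equations on the limit, so an open set of aligned trajectories needs a mechanism. Ours comes from the linear dependence of the gates: if three corners of a rectangle in the table are at the ReLU kink, so is the fourth. Sliding on attracting kinks can therefore put a trajectory on repelling ones, which it may leave at a time of our choosing. We first gather all but one of the input weights into a single cluster. The cluster then drifts and leaves weights behind at prescribed heights, while the centered output weights decay to zero. The gathering step adapts the sequential capture argument of \cite[Appendix~A]{memana}, and the final amplitude is fixed by the balance invariant of Du, Hu, and Lee \cite{du}.

It is well known that Clarke trajectories can branch. Lyu, Li, Wang, and Arora \cite{lyu} assume non-branching starting points, and Min, Mallada, and Vidal \cite[Appendix~E.4]{min} exhibit branching from an initialization placed on a kink. For general piecewise smooth systems, loss of determinacy at two-fold singularities is studied in \cite{colombo}, and behavior near intersecting switching surfaces in \cite{dieci,guglielmi}. Li, Zhou, and Yan \cite{li} analyze the sensitivity of small-step ReLU training along a fixed sequence of separated activation events, and leave colliding events open. The example in our appendix is driven by such a collision.

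\subsection{The problem}

We use the setting of \cite{memana}. Let $p\ge5$ be prime, let $C_p=\Z/p\Z$, and let $\theta=(u,v,w)\in(\R^{C_p})^3$. The gate $z_{ab}=u(a)+v(b)$ is \emph{active} if it is positive and \emph{at the kink} if it is zero. A state with no active gate is \emph{dead}. With $h_{ab}=\max\{z_{ab},0\}$, the loss is
\[
\Loss(\theta)=\frac1{p^2}\sum_{a,b\in C_p}\Big[\log\sum_{c\in C_p}e^{h_{ab}w(c)}-h_{ab}w(a+b)\Big].
\]
Dead states have the chance-level loss $\log p$.

The Clarke subdifferential $\clarke\Loss(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$ \cite[Theorem~2.5.1]{clarke}. A \emph{Clarke trajectory} is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\clarke\Loss(\theta)$ almost everywhere. A \emph{measurable assignment}, or Clarke selection, picks one trajectory for each initial condition in a Borel way. Probabilities refer to independent standard Gaussian initial weights, conditioned on some gate being active.

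For $f:C_p\to\R$, let $f_0$ be $f$ minus its mean. For $1\le\zeta\le(p-1)/2$, let $\Pi_\zeta$ project orthogonally onto the span $E_\zeta$ of $a\mapsto\cos(2\pi\zeta a/p)$ and $a\mapsto\sin(2\pi\zeta a/p)$. When the denominator is nonzero, put
\[
F_\zeta(\theta)=\frac{\|\Pi_\zeta u_0\|^2+\|\Pi_\zeta v_0\|^2+\|\Pi_\zeta w_0\|^2}{\|u_0\|^2+\|v_0\|^2+\|w_0\|^2}.
\]
We call the probability vector $(F_\zeta)_\zeta$ the \emph{spectrum}. A trajectory \emph{aligns} if $\theta(t)/\|\theta(t)\|$ converges to a point with $F_\zeta=1$ for some $\zeta$. By \cite[Theorem~A.1]{memana}, alignment has probability less than one under every measurable assignment.

\begin{problem}\label{prob}
Does alignment have probability zero under every measurable assignment? Is its probability at least independent of the assignment?
\end{problem}

\begin{definition}
Let $k\in C_p\setminus\{0\}$. A \emph{$k$-profile} is a nonconstant function $\varphi:C_p\to\R$ with
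\[
\varphi(0)\ge\varphi(k)=\varphi(-k)\ge\varphi(b)\qquad(b\ne0).
\]
\end{definition}

Our main theorem answers both questions negatively.

\begin{theorem}\label{thm:main}
Let $p\ge5$ be prime and $k\in C_p\setminus\{0\}$. There is a nonempty open set $U_k\subset\R^{3p}$, on which all gates are active, with the following property. For every $k$-profile $\varphi$ there is a measurable assignment under which each trajectory from $U_k$ converges to a finite limit satisfying
\[
u_0=w_0=0,\qquad v_0=\rho\,\varphi_0\quad\text{for some }\rho>0.
\]
The limit is dead if and only if $\varphi(0)=\varphi(k)$. Consequently:
\begin{enumerate}[label=\textup{(\roman*)}]
\item for every probability vector $(f_\zeta)_{1\le\zeta\le(p-1)/2}$ there is a measurable assignment under which, with positive probability, the normalized parameters converge to a point with spectrum exactly $(f_\zeta)$;
\item every point of $U_k$ is the start of a trajectory that aligns, of one whose limit has the flat spectrum $F_\zeta=2/(p-1)$, and of one whose limit is dead;
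\item as the assignment varies, the probability of alignment takes every value in an interval of positive length.
\end{enumerate}
\end{theorem}

\begin{remark}
The limits have constant output weights, so their loss is $\log p$. They meet the alignment criterion without predicting anything. The trajectories rest on repelling kinks, where the semiconvexity argument for uniqueness in \cite{memana} is unavailable, and we do not claim that gradient descent follows them. We also do not decide whether some other assignment gives alignment probability zero.
\end{remark}

\begin{remark}
One sometimes allows an arbitrary slope in $[0,1]$ at each gate at the kink. This can give a set strictly larger than $\clarke\Loss$. We work in $\clarke\Loss$ itself, so the theorem holds under both conventions.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Multiplying all indices by $k$ is an orthogonal symmetry of $\Loss$. It therefore suffices to construct $U_1$. We rescale time so that the loss is $p^2\Loss$. In this section, implied constants depend only on $p$.

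\subsection{Rows, columns, and admissible slopes}

Put $x=u$ and $y=-v$. We view the \emph{rows} $x(a)$ and the \emph{columns} $y(b)$ as $2p$ particles on a vertical line. The gate $(a,b)$ is active when row $a$ is above column $b$. Define
\[
\gamma=-w_0,\qquad \omega=\|w_0\|,\qquad
q_c(h)=\frac{e^{hw(c)}}{\sum_de^{hw(d)}},\qquad
\lambda(h)=\sum_cq_c(h)w_0(c).
\]
We have $\lambda(0)=0$, and $\lambda'(h)$ is the variance of $w_0$ under $q(h)$. Hence
\begin{equation}\label{eq:lambda}
0<\lambda(h)\le h\omega^2\qquad(h>0,\ \omega>0).
\end{equation}
Set $g_{ab}=\gamma(a+b)+\lambda(h_{ab})$, and let $e_c$ be the point mass at $c$. Away from the kinks, the gradient flow is
\begin{equation}\label{eq:flow}
\dot x(a)=-\sum_b\alpha_{ab}g_{ab},\qquad
\dot y(b)=\sum_a\alpha_{ab}g_{ab},\qquad
\dot w=\sum_{a,b}h_{ab}\big(e_{a+b}-q(h_{ab})\big),
\end{equation}
where $\alpha_{ab}=1$ if $z_{ab}>0$ and $\alpha_{ab}=0$ if $z_{ab}<0$. A choice of $\alpha_{ab}$ for the gates at the kink is \emph{admissible} if \eqref{eq:flow} belongs to $-\clarke(p^2\Loss)$.

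\begin{lemma}[Admissible slopes]\label{lem:slopes}
Suppose that the gates at the kink are exactly those in $A\times B$. A matrix $(\alpha_{ab})_{A\times B}$ is admissible in either of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\alpha_{ab}=1-\beta_{ab}$, where $\beta_{ab}\ge0$ and $\sum\beta_{ab}\le1$;
\item $|\alpha_{ab}-\tau_b|\le\eps$, where $0<\eps\le\tau_b\le1-2p^2\eps$ for all $b\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissible matrices form a convex set. Approaching the state from a direction $(x',y')$ with $x'(a)\ne y'(b)$ on $A\times B$ shows that the matrix $\one\{x'(a)>y'(b)\}$ is admissible.

Take $x'(a)=2$, $y'(b)=1$, all other rows $0$ and all other columns $3$. This gives the elementary matrix $E^{ab}$, and the opposite direction gives the all-ones matrix minus $E^{ab}$. Taking $x'=0$ and $y'(b)=\pm1$, and using convexity, gives every matrix with constant columns and entries in $[0,1]$. Case (a) follows.

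In case (b), $\alpha$ is the sum of the matrix $(\tau_b-\eps)_{a,b}$ and of $\sum(\alpha_{ab}-\tau_b+\eps)E^{ab}$. The first is $1-2p^2\eps$ times an admissible matrix. The coefficients of the second are nonnegative and have sum at most $2p^2\eps$. Put the remaining weight on the zero matrix.
\end{proof}

\subsection{The base point}

Let $\chi$ be the unit vector that is a positive multiple of $c\mapsto\cos(\pi(p-1)c/p)$. It lies in $E_{(p-1)/2}$, has no zero entry, and satisfies
\begin{equation}\label{eq:chi}
\chi(0)>0,\qquad\chi(2)>0,\qquad
\chi(c+1)+\chi(c-1)=-2\cos(\pi/p)\,\chi(c).
\end{equation}
Let $Q$ be the sum of the squared distances of the $2p$ particles from their mean, and put $I=Q-\omega^2$.

Fix $\sigma>0$, sufficiently small in terms of $p$. Define $\theta_*$ by placing column $0$ at $-\sigma$, placing every other particle at $0$, and setting
\[
w=-\sigma\Big(1-\frac1{2p}-\frac1{64p^2}\Big)^{1/2}\chi .
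\]
At this point $Q=\sigma^2(1-\frac1{2p})$, so $I=\sigma^2/(64p^2)$. Choose a bounded neighborhood $N$ of $\theta_*$ on which, for all $a,b$,
\begin{equation}\label{eq:N}
z_{ab}<2\sigma,\quad z_{a0}>\frac\sigma2,\quad 0<\omega<\sigma,\quad
\Big\|\frac\gamma\omega-\chi\Big\|<\sigma^2,\quad 0<I<\frac{\sigma^2}{32p^2}.
\end{equation}
Call a state \emph{gathered} if all particles other than column $0$ coincide.

\subsection{Gathering the particles}

\begin{lemma}[Gathering]\label{lem:gather}
There is a nonempty open set $U_1$, on which all gates are active, from each point of which a Clarke trajectory reaches a gathered state in $N$ in finite time. This path and its arrival time can be chosen to depend continuously on the initial point.
\end{lemma}

\begin{proof}
Put $a_l=2l$ for $1\le l\le p$ and $b_l=-2l$ for $1\le l\le p-1$. List the particles other than column $0$ as
\[
(P_1,\dots,P_{2p-1})=\big(x(a_1),y(b_1),x(a_2),y(b_2),\dots,x(a_p)\big).
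\]
Consecutive particles share a gate with label $0$ or $2$. On $N$, both $\gamma(0)/\omega$ and $\gamma(2)/\omega$ are bounded below by a positive constant.

At stage $n$, the particles $P_1,\dots,P_n$ form a cluster at a level $\xi$. The remaining rows are above it and the remaining columns are below it. Let $A$ and $B$ be the rows and columns of the cluster, so that $i=|A|=\lceil n/2\rceil$ and $j=|B|=\lfloor n/2\rfloor$. Every gate outside $A\times B$ is active.

There is a nonnegative matrix $M$ on $A\times B$, supported on the labels $0$ and $2$, with row sums $j$ and column sums $i$. If $i=j$, take $M_{a_lb_l}=j$. If $i=j+1$, take $M_{a_lb_l}=j+1-l$ and $M_{a_{l+1}b_l}=l$ for $1\le l\le j$. Set
\[
D^+=\sum_{a\notin A}\lambda(x(a)-\xi),\qquad
D^-=\sum_{b\notin B}\lambda(\xi-y(b)),\qquad
\beta_{ab}=\frac{(D^++D^-)M_{ab}}{n\,\gamma(a+b)}.
\]
By \eqref{eq:lambda} and \eqref{eq:N}, we have $\beta\ge0$ and $\sum\beta_{ab}=O(\sigma^2)$. Thus $\alpha=1-\beta$ is admissible by Lemma~\ref{lem:slopes}(a). Since $\sum_c\gamma(c)=0$, the rows and the columns of the cluster have the respective velocities
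\[
-D^-+\frac jn(D^++D^-)\qquad\text{and}\qquad D^+-\frac in(D^++D^-).
\]
Both equal $(jD^+-iD^-)/n$, so the cluster stays together. An outside row has velocity $-\sum_b\lambda(z_{ab})$, and an outside column has velocity $\sum_a\lambda(z_{ab})$. Together with the equation for $w$, these formulas give a smooth ODE for stage $n$.

Let $\lambda_*>0$ be the value of $\lambda(\sigma)$ at $\theta_*$. Evaluated at $\theta_*$, the velocities of an outside row, of the cluster, and of an outside column $b\ne0$ are
\[
-\lambda_*,\qquad -\frac in\lambda_*,\qquad 0.
\]
Shrink $N$ so that, at every stage, the velocities are within $\lambda_*/8$ of these values. The particle $P_{n+1}$ is a column if $n$ is odd and a row if $n$ is even. In both cases it approaches the cluster at speed at least $\lambda_*/4$. The distance from any $P_m$ to the cluster changes at speed at most $2\lambda_*$.

Let $U_1$ consist of the points of a small ball about $\theta_*$ at which all other rows are above $P_1$, all columns are below $P_1$, and the distances $d_n=|P_n-P_1|$ satisfy $d_{n+1}>50d_n$. This set is open and nonempty, and all its gates are active.

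We claim that stage $n$ begins at a time $T_n\le5d_n/\lambda_*$. This holds with $T_1=0$. If it holds for $n$, then $P_{n+1}$ reaches the cluster at a time $T_{n+1}$ with
\[
\lambda_*T_{n+1}\le\lambda_*T_n+4(d_{n+1}+2\lambda_*T_n)\le4d_{n+1}+45d_n<5d_{n+1}.
\]
Until then, each $P_m$ with $m>n+1$ stays at distance at least $d_m-10d_{n+1}>0$ from the cluster. Velocities are bounded on $N$, and the total duration tends to zero with the radius of the ball. For a small enough ball the path therefore stays in $N$, which justifies the induction. Stage $2p-1$ begins at a gathered state. Every hitting time is transverse, so the dependence on the initial point is continuous.
\end{proof}

\subsection{Depositing the profile}

Start at a gathered state in $N$. Let $s_1$ be the gap between the cluster and column $0$, and let $I$ denote its value at this state. Fix a $1$-profile $\varphi$.

We first prescribe the curve that the particles will follow. Put
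\[
t_b=\rho\big(\varphi(1)-\varphi(b)\big)\ge0\quad(b\ne0),\qquad
s_\infty=\rho\big(\varphi(0)-\varphi(1)\big)\ge0,
\]
and, for $r\ge0$, consider the configuration
\begin{equation}\label{eq:path}
\begin{gathered}
x(a)=\xi_\infty+r,\qquad y(b)=\xi_\infty+\max\{r,t_b\}\quad(b\ne0),\\
y(0)=\xi_\infty-s_\infty-pr-\sum_{b\ne0}(r-t_b)_+ .
\end{gathered}
\end{equation}
Its mean does not depend on $r$. Write $Q(r)$ for its value of $Q$, and $s(r)=x(a)-y(0)$. Since $\varphi$ is nonconstant, a unique $\rho>0$ gives $Q(0)=I$. Choose $\xi_\infty$ so that the mean agrees with that of the gathered state.

Let $t_{\max}=\max_bt_b$. The configuration at $r=0$ has diameter $s_\infty+t_{\max}$, and this is at most $\sqrt{2I}$. By \eqref{eq:N},
\[
s(t_{\max})\le s_\infty+2p\,t_{\max}\le2p\sqrt{2I}<\sigma/2<s_1 .
\]
Hence $s(r_1)=s_1$ for a unique $r_1>t_{\max}$. At $r=r_1$, \eqref{eq:path} is exactly our gathered configuration.

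For $r>0$ put $B=\{b\ne0:t_b<r\}$ and $m=p+|B|$. The set $B$ always contains $\pm1$. Writing $s=s(r)$, solve
\begin{equation}\label{eq:ode}
\dot r=-\frac{p\lambda(s)}m,\qquad \dot w=s\big(\one-p\,q(s)\big)
\end{equation}
from $r=r_1$ and the current value of $w$, restarting whenever $r$ crosses one of the finitely many values $t_b>0$.

\begin{lemma}[Convergence]\label{lem:conv}
The solution of \eqref{eq:ode} exists for all time. Both $r$ and $\omega$ decrease strictly to zero, the mean of $w$ is constant, and $\gamma/\omega=\chi+O(\sigma^2)$ throughout.
\end{lemma}

\begin{proof}
The entries of $\dot w$ sum to zero. From \eqref{eq:path} we get $Q'(r)=2ms$ away from the values $t_b$. Therefore
\[
\frac{d}{dt}Q(r)=-2ps\lambda(s)=\frac d{dt}\omega^2,
\qquad\text{and so}\qquad \omega^2=Q(r)-Q(0).
\]
By \eqref{eq:lambda}, $\dot\omega\ge-ps^2\omega$. Thus neither $\omega$ nor $r$ vanishes in finite time, both decrease strictly, and the solution is global. If $r$ had a positive limit, then $s$ and $\omega$ would be bounded away from zero. By compactness so would $\lambda(s)$, contradicting \eqref{eq:ode}. Hence $r\to0$ and $\omega\to0$.

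We have $s<2\sigma$ and $\omega<\sigma$. Expanding the softmax gives
\[
\dot w_0=-s^2\big(w_0+O(s\omega^2)\big).
\]
It follows that $|\dot\omega|\ge s^2\omega/2$, and that the derivative of $w_0/\omega$ has norm $O(s^3\omega)=O(\sigma|\dot\omega|)$. Integrating over all time, the direction of $w_0$ changes by $O(\sigma^2)$.
\end{proof}

\begin{lemma}[The cluster holds]\label{lem:hold}
The curve defined by \eqref{eq:path} and \eqref{eq:ode} is a Clarke trajectory.
\end{lemma}

\begin{proof}
Except at finitely many times, the gates at the kink are exactly $C_p\times B$. The active gates are $C_p\times\{0\}$, and each has activation $s$. So \eqref{eq:flow} gives the required $\dot w$, and also $\dot y(0)=p\lambda(s)=-m\dot r$. The columns outside $B\cup\{0\}$ do not move. It remains to find admissible slopes that give every particle of the cluster the velocity $\dot r$.

There are numbers $\tau_b\in(0,1)$ for $b\in B$, depending only on $p$ and $B$, such that
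\begin{equation}\label{eq:tau}
\chi(a)+\sum_{b\in B}\tau_b\,\chi(a+b)=0\qquad(a\in C_p).
\end{equation}
Indeed, by \eqref{eq:chi} the identity holds with $\tau_{\pm1}=1/(2\cos(\pi/p))\in(0,1)$ and all other $\tau_b$ zero. The translates $\chi(\cdot\pm1)$ form a basis of $E_{(p-1)/2}$, which contains every translate of $\chi$. We may therefore make the other $\tau_b$ small and positive, and compensate by a small change of $\tau_{\pm1}$.

Define
\[
R(a)=\gamma(a)+\sum_{b\in B}\tau_b\gamma(a+b),\qquad
\alpha_{ab}=\tau_b-\frac1{\gamma(a+b)}\Big(\frac{R(a)}{|B|}+\frac{\lambda(s)}m\Big).
\]
By Lemma~\ref{lem:conv}, \eqref{eq:tau} and \eqref{eq:lambda}, both $R(a)$ and $\lambda(s)$ are $O(\sigma^2\omega)$. Since $\chi$ has no zero entry, $|\gamma(c)|/\omega$ is bounded below. Thus $\alpha_{ab}=\tau_b+O(\sigma^2)$. There are finitely many sets $B$, so one sufficiently small $\sigma$ makes all these matrices admissible, by Lemma~\ref{lem:slopes}(b). Finally, $\gamma$ and $R$ have sum zero, and therefore
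\begin{align*}
\dot x(a)&=-\gamma(a)-\lambda(s)-\sum_{b\in B}\alpha_{ab}\gamma(a+b)
=-\lambda(s)+\frac{|B|\lambda(s)}m=\dot r,\\
\dot y(b)&=\sum_a\alpha_{ab}\gamma(a+b)=-\frac{p\lambda(s)}m=\dot r\qquad(b\in B).\qedhere
\end{align*}
\end{proof}

\subsection{From profiles to probabilities}

Follow the path of Lemma~\ref{lem:gather} by the path of Lemma~\ref{lem:hold}. Neither $\sigma$ nor $U_1$ depends on $\varphi$. By Lemma~\ref{lem:conv}, $w$ converges to a constant vector and the particles converge to \eqref{eq:path} with $r=0$. There $u$ is constant and $v=-y$ is $\rho\varphi$ plus a constant. This limit is dead exactly when $s_\infty=0$. It is nonzero, so the normalized parameters converge too.

The numbers $\rho$, $\xi_\infty$ and $r_1$ depend continuously on the gathered state, and the crossings in \eqref{eq:ode} are transverse. The trajectory therefore depends continuously on its initial point in $U_1$, locally uniformly in time. Outside $U_1$ we use any measurable assignment. One exists because $\clarke\Loss$ is upper semicontinuous with compact convex values and linear growth: the solution sets are then nonempty, compact and upper semicontinuous in the initial point \cite[Chapter~2]{aubin}, and the Kuratowski--Ryll-Nardzewski theorem gives a Borel selection. This proves the first assertion of Theorem~\ref{thm:main}.

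For (i), take
\[
\varphi(b)=\sum_\zeta\sqrt{f_\zeta}\,\cos(2\pi\zeta b/p).
\]
This function is even, nonconstant and largest at $0$. It is thus a $k$-profile for any $k$ maximizing it on $C_p\setminus\{0\}$. Moreover $\|\Pi_\zeta\varphi\|^2=pf_\zeta/2$, and the open set $U_k$ has positive probability.

For (ii), choose $\zeta$ with $\zeta k=\pm1$ in $C_p$, and use the three $k$-profiles
\[
\cos(2\pi\zeta\,\cdot/p),\qquad e_0,\qquad e_0+e_k+e_{-k}.
\]
For (iii), fix the assignment outside $U_k$. Use the first profile on a Borel set $S\subset U_k$ and the second on $U_k\setminus S$. The flat spectrum is not aligned when $p\ge5$. Hence the probability of alignment is a constant plus $\mathbb P(S)$, and $\mathbb P(S)$ can be any number in $[0,\mathbb P(U_k)]$. This proves Theorem~\ref{thm:main}.\qed

\appendix
\section{An example for gradient descent}\label{app}

One might hope to obtain a canonical assignment as the limit of gradient descent with vanishing step. This appendix shows that the limit does not exist. The construction is independent of Section~\ref{sec:proof}, apart from the notation of \eqref{eq:flow}.

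\subsection{Statement}

Let $\theta_{n+1}=\theta_n-\eta\nabla\Loss(\theta_n)$, with $\operatorname{ReLU}'(0)=0$. Dead states are fixed points of this iteration. Write $\Phi_{\eta,T}(\theta_0)=\theta_{\lfloor T/\eta\rfloor}$, and let $|\cdot|$ denote Lebesgue measure.

\begin{theorem}[No zero-step limit]\label{thm:gd}
Let $p\ge17$ be prime. There are a nonempty bounded open set $V$ of active states and constants $T,c>0$ such that, for every nonempty open $W\subset V$,
\begin{align*}
\liminf_{\eta\to0}\big|\{\theta_0\in W:\Phi_{\eta,T}(\theta_0)\text{ is dead}\}\big|&\ge c|W|,\\
\liminf_{\eta\to0}\big|\{\theta_0\in W:\Loss(\Phi_{\eta,T}(\theta_0))\le\log p-c\}\big|&\ge c|W|.
\end{align*}
In particular, $\Phi_{\eta,T}$ does not converge in measure on $W$ along any sequence $\eta\to0$.
\end{theorem}

\begin{remark}[Scope]
In \cite[Theorem~A.4]{memana} the open set depends on the step and all its points die. Here $V$ is fixed before the step, and the two outcomes interleave at scale $\eta$. For the orbits that do not die, we make no claim about $n\to\infty$.
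\end{remark}

\subsection{The initial conditions}

We again replace $\Loss$ by $p^2\Loss$ in the iteration, which only rescales $\eta$ and $T$. Let $x_1,\dots,x_4$ be the rows $0,1,2,3$, and let $y_1,\dots,y_4$ be the columns $0,4,8,12$. From now on $(i,j)$ denotes the gate $x_i-y_j$. These sixteen gates have distinct labels, and at least one label is left over. So there is a centered vector $w_*$ for which their values of $\gamma$ are
\[
(\Gamma_{ij})=\begin{pmatrix}
10&-G&3&-10\\
\eps&10&3&-11\\
K&K&\eps&-1\\
\eps&\eps&6&50
\end{pmatrix},\qquad \eps=\frac1K,\quad G=50K .
\]
We choose $K$ to be a large absolute constant, then $\delta>0$ small in terms of $p$ and $K$, and then let $\eta\to0$. Constants in $O(\cdot)$ are absolute and independent of $K$. Constants in $O_*(\cdot)$ may depend on $p$ and $K$, but not on $\delta$ or $\eta$.

Call $x_1,x_2,y_3$ the \emph{lower group} and $x_3,y_1,y_2$ the \emph{upper group}, and let $m^-$ and $m^+$ be their means. The open set $V$ is given by the following conditions, with all inequalities strict:
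\begin{itemize}
\item $y_4$, the lower group, the upper group and $x_4$ are within $10^{-4}\delta$ of $-10\delta$, $-\delta$, $0$ and $1000\delta$, respectively;
\item the four \emph{internal} gates $(1,3),(2,3),(3,1),(3,2)$ are negative;
\item the other rows are within $\delta$ of $-1$, the other columns are within $\delta$ of $1$, and $\|w-w_*\|<\delta$.
\end{itemize}
Put $T=2000K\delta$. While the eight particles stay in $[-\frac12,\frac12]$ and $\|w-w_*\|\le1$, no other particle has an active gate and all speeds are $O_*(1)$. By induction, up to time $T$ the eight positions and $w-w_*$ are $O_*(\delta)$. Hence
\begin{equation}\label{eq:frozen}
|g_{ij}-\Gamma_{ij}|=O_*(\delta)\le\eps/2 .
\end{equation}

The lower group will rise into the upper group. At the collision, $y_1$ and $y_2$ differ by order $K\eta$, and their order will decide whether the strongly repelling gate $(1,2)$ turns on.

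\subsection{The approach}

Define the \emph{auxiliary iteration} by the same formulas as gradient descent, except that $\alpha_{ij}$ keeps its initial value for every gate that is not internal. Thus $(3,3)$ and the gates of $x_4$ and $y_4$ among the sixteen stay on, while $(i,j)$ stays off for $i,j\le2$. The bound \eqref{eq:frozen} holds for this iteration too. The means $m^-$ and $m^+$ and the particles $x_4$ and $y_4$ move with velocities $9$, $\frac13$, $-56$ and $28$, up to $O(\eps)$. Put
\[
P=\frac{y_1-x_3}{K\eta},\qquad P'=\frac{y_2-x_3}{K\eta}.
\]

\begin{lemma}[Confinement]\label{lem:confine}
Consider an auxiliary orbit from $V$ for $n\eta\le\delta$. Every internal gate is at most $6\eta$, and the lower group is within $\delta/100$ of $m^-$. If $n\eta\ge\delta/100$, then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the lower group is within $O(\eta)$ of $m^-$;
\item $-O(\eps)\le P,P'\le3+O(\eps)$, and either $P,P'\le2+O(\eps)$ or $|P-P'|=O(\eps)$.
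\end{enumerate}
\end{lemma}

\begin{proof}
Up to $O(\eps)$, the velocity of $(x_1,x_2,y_3)$ is
\[
(9,9,9)+(1-3\alpha_{13})(1,0,-1)+(2-3\alpha_{23})(0,1,-1).
\]
Each of $z_{13},z_{23}$ decreases when it is positive, and otherwise increases by at most $6\eta$ in a step. Let $d$ be the deviation of the group from its mean. The inner product of the displayed velocity with $d$ is at most $-|z_{13}|-|z_{23}|\le-\|d\|$. Hence
\[
\|d_{n+1}\|^2\le\|d_n\|^2-2\eta(1-O(\eps))\|d_n\|+O(\eta^2).
\]
So $\|d\|$ falls by at least $\eta/2$ per step until it is $O(\eta)$, and it then remains $O(\eta)$. This proves the claims about the lower group.

In the upper group, one step adds to $(P,P')$ the vector
\[
-(\eps,\eps)+\one\{P<0\}(2,1)+\one\{P'<0\}(1,2)+O(\eps^2).
\]
Thus $P,P'\ge-2\eps$ always, that is, $z_{31},z_{32}\le2\eta$. Call a step a \emph{kick} if one of the indicators is nonzero. The first kick occurs by time $3\cdot10^{-4}\delta$, and at that time $|y_1-y_2|\le3\cdot10^{-4}\delta$. Later kicks are at most $4K$ steps apart, and between them $D=|P-P'|$ changes by $O(\eps)$.

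A kick with one nonzero indicator replaces $D$ by $|D-1|+O(\eps^2)$. A kick with two sends $(P,P')$ to $(3,3)+O(\eps)$. Consequently $D$ falls by at least $\frac12$ per kick until $D\le1+O(\eps)$, and this bound then persists. This stage and one further kick are complete by time $3\cdot10^{-3}\delta+O(K\eta)<\delta/100$. Once $D\le1+O(\eps)$, a kick of the first kind leaves $P,P'\le2+O(\eps)$ until the next kick. A kick of the second kind leaves $D=O(\eps)$ and $P,P'\le3+O(\eps)$ until the next kick.
\end{proof}

For an internal gate $e=(i,j)$, let $r_e$ be the vector that lowers $x_i$ by one and raises $y_j$ by one. Let $\xi_n\in\R^8$ be the positions at step $n$. The first half of the next proof is a version of the contraction argument for reflection in an orthant, due to Harrison and Reiman \cite{harrison}.

\begin{lemma}[Shifts persist modulo a lattice]\label{lem:shift}
Let $\theta_n,\bar\theta_n$ be auxiliary orbits from $V$ with $\|\theta_0-\bar\theta_0\|_\infty\le6K\eta$. For $n\eta\le\delta$ there are integers $N_e(n)$ such that
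\[
\xi_n-\bar\xi_n=\xi_0-\bar\xi_0+\eta\sum_{e\text{ internal}}\Gamma_eN_e(n)\,r_e+O_*(\delta\eta).
\]
\end{lemma}

\begin{proof}
Write
\[
\xi_n=\xi_0+H_n+\sum_eJ_e(n)r_e,\qquad J_e(n)=\eta\sum_{l<n}\alpha_e(l)g_e(l),
\]
where $H_n$ is the contribution of the gates that stay on. Each $J_e$ is nondecreasing, with increments $O_*(\eta)$. Let $\Delta$ and $S$ be the maxima of $\|\theta_n-\bar\theta_n\|$ and $|J_e(n)-\bar J_e(n)|$ over $n\eta\le\delta$ and all internal $e$. The velocities that define $H$ and $w$ are Lipschitz in $\theta$. Hence
\[
H_n-\bar H_n=O_*(\delta\Delta),\qquad w_n-\bar w_n=O_*(\eta+\delta\Delta).
\]

Fix $e$ and $n$, and let $e'$ be the other internal gate of the same group. If $e$ is never active before step $n$, then $J_e(n)-\bar J_e(n)\le0$. Otherwise let $l<n$ be the last step at which it is active. By Lemma~\ref{lem:confine}, $z_e(l)-\bar z_e(l)>-6\eta$. The internal gates contribute $-2J_e-J_{e'}$ to $z_e$, so
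\[
2\big(J_e(l)-\bar J_e(l)\big)\le S+O_*(\eta+\delta\Delta).
\]
From step $l$ to step $n$, the quantity $J_e$ gains only one increment and $\bar J_e$ does not decrease. Exchanging the two orbits, we obtain $S\le S/2+O_*(\eta+\delta\Delta)$. Therefore $\Delta=O_*(\eta+\delta\Delta)$, and for small $\delta$ both $\Delta$ and $S$ are $O_*(\eta)$.

Put $N_e(n)=\sum_{l<n}(\alpha_e(l)-\bar\alpha_e(l))$, and let $\bar\gamma_e(l)$ be the value of $\gamma$ at the label of $e$ along $\bar\theta$. Internal activations are $O(\eta)$, so $g_e(l)$ and $\bar g_e(l)$ both equal $\bar\gamma_e(l)+O_*(\eta)$. The sequence $\bar\gamma_e$ equals $\Gamma_e+O_*(\delta)$ and has total variation $O_*(\delta)$. Summation by parts gives
\[
J_e(n)-\bar J_e(n)=\eta\Gamma_eN_e(n)+O_*\Big(\delta\eta\big(1+\max_{l\eta\le\delta}|N_e(l)|\big)\Big).
\]
Since $S=O_*(\eta)$ and $\Gamma_e\ge3$, this forces $\max|N_e|=O_*(1)$. The error is therefore $O_*(\delta\eta)$.
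\end{proof}

Set $\ell=K\eta/10$.

\begin{lemma}[Prescribed arrival]\label{lem:arrive}
Let $\pi$ be $(1,2,3)$ or $(1,3,2)$. Every axis-parallel cube of side $12K\eta$ in $V$ contains a cube of side $2\eta$ with the following property. There are a level $m_*$ and a step $n_*$, with $\delta/10\le n_*\eta\le\delta/8$, at which gradient descent from any point of the smaller cube satisfies
\begin{equation}\label{eq:arrive}
(x_1,x_2,y_3)=m_*\one+O(\eta),\qquad (x_3,y_1,y_2)=m_*\one+\ell\pi+O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\theta$ be the auxiliary orbit from the center of the large cube. Let $n_*$ be the first step with $\bar m^+-\bar m^-\le2\ell$, and put $m_*=\bar m^-(n_*)$. The means approach each other at speed $26/3+O(\eps)$, which gives the bounds on $n_*$. Let $\nu$ be the shift of $(x_3,y_1,y_2)$ that moves their positions in $\bar\theta_{n_*}$ to $m_*\one+\ell\pi$. By Lemma~\ref{lem:confine}, $\|\nu\|_\infty\le5K\eta$. Take the smaller cube centered at $\bar\theta_0+\nu$.

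Consider the auxiliary orbit of a point of this cube. By Lemma~\ref{lem:shift}, at step $n_*$ the pair $(P,P')$ is within $O(\eps)$ of $(\frac1{10},\frac2{10})$ or $(\frac2{10},\frac1{10})$, according to $\pi$, plus the integer vector
\[
N_{31}(2,1)+N_{32}(1,2).
\]
In particular $|P-P'|\ge\frac1{10}-O(\eps)$. By Lemma~\ref{lem:confine}(b), both entries of the integer vector lie in $\{0,1\}$. Their sum is divisible by $3$, so $N_{31}=N_{32}=0$. The vectors $r_e$ do not change $m^-$. Lemmas~\ref{lem:shift} and \ref{lem:confine}(a) now give \eqref{eq:arrive} for the auxiliary orbit.

It remains to see that this orbit is the true one up to step $n_*$. The difference $x_3-m^-$ falls by at least $6\eta$ per step. At step $n\le n_*$ it is therefore at least $\ell-O(\eta)+6\eta(n_*-n)$. Also $y_1,y_2\ge x_3-6\eta$. By Lemma~\ref{lem:confine}, the whole upper group is above the whole lower group at each such step. The known velocities of the means then place both groups in $[-2\delta,3\delta]$, while $y_4<-6\delta$ and $x_4>900\delta$. So every gate whose status we fixed has that status under gradient descent as well.
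\end{proof}

\subsection{The two outcomes}

Measure height from $m_*$, and let $t=(n-n_*)\eta$. Suppose that at all steps from $n_*$ to $n-1$,
\begin{equation}\label{eq:cond}
x_1\le y_2,\qquad x_3\le\min\{y_1,y_2\},\qquad y_4<\min\{x_1,x_2\},\qquad y_3<x_4 .
\end{equation}
By \eqref{eq:frozen}, the vector $(x_1,x_2,y_1,y_2,y_3)$ then takes subgradient steps, with velocity errors $O(\eps)$, for the convex function
\[
\begin{split}
f={}&3(x_1-y_3)_++3(x_2-y_3)_++10(x_1-y_1)_++10(x_2-y_2)_+\\
&-10x_1-11x_2-6y_3 .
\end{split}
\]
Compare the linearly interpolated iterates with the subgradient flow of $f$ started at \eqref{eq:arrive} without its error terms. Since $\partial f$ is monotone and bounded, their distance $E$ satisfies $\frac d{dt}E^2\le O(\eta)+O(\eps)E$ almost everywhere. Hence
\begin{equation}\label{eq:compare}
E(t)=O\big(\eta+\sqrt{\eta t}+\eps t\big)=O\big(K^{-1/2}(\ell+t)\big).
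\end{equation}
We also have $x_3\le\ell+t+O(\eta+\eps t)$. For large $K$, any inequality that holds for the flow with a margin proportional to $\ell+t$ therefore holds for the iterates.

For both values of $\pi$, the flow begins with $x_1=x_2=y_3$ rising at speed $9$. This lasts until they reach height $2\ell$, at time $t_1=2\ell/9$.

\subsubsection*{Death} Let $\pi=(1,2,3)$. After $t_1$, the pair $x_1=y_1$ rises at speed $5$, and the pair $x_2=y_3$ rises at speed $17/2$. At time $t_1+2\ell/17$ the second pair reaches $y_2=3\ell$. From then on $x_2=y_2$ rises at speed $11/2$, and $y_3$ at speed $6$. The slopes used by these three pairs are $1/2$, $5/6$ and $11/20$, all in $[0,1]$.

Along this flow, $y_2-x_1$ has minimum $7\ell/17$ and then grows at rate $1/2$. Both it and $\min\{y_1,y_2\}-(\ell+t)$ are at least a positive absolute multiple of $\ell+t$. By \eqref{eq:compare} and induction, \eqref{eq:cond} persists until $y_4$ reaches $\min\{x_1,x_2\}$. The column $y_4$ starts between $6\delta$ and $8\delta$ below $m_*$ and rises at a speed between $27$ and $30$. So this happens at a time $t\in[\delta/10,\delta]$, while $x_4$ is still far above. At that step \eqref{eq:compare} gives
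\[
x_3<x_1\le y_4,\qquad x_1<y_2,\qquad x_1<x_2\le x_1+\delta .
\]

The only gates with $g_{ij}<0$ are $(1,2),(1,4),(3,4),(2,4)$, and the first three are now off. While they are off, $x_1$ and $x_3$ cannot rise and $y_2$ cannot fall. Moreover $y_4$ rises at speed at least $38$ as long as $y_4<x_4$, so they stay off. The row $x_2$ rises at speed at most $12$. Hence $(2,4)$ turns off within a further time $\delta$. The total elapsed time is at most $3\delta$, and $x_4,y_4$ have speeds at most $57$, so $y_4<x_4$ has held throughout.

From now on every active gate has $g_{ij}\ge\eps/2$. Rows can only fall and columns can only rise, so no gate turns on. Each active gate is at most $1100\delta$ and decreases by at least $\eps\eta$ per step. The neuron is therefore dead by step $\lfloor T/\eta\rfloor$.

\subsubsection*{Loss below chance} Let $\pi=(1,3,2)$. After $t_1$, the flow of $f$ has $x_2=y_2$ rising at speed $11/2$ and $x_1=y_3$ rising at speed $8$. This lasts until time $t_1+\ell/8$, when $x_1-y_2=5\ell/16$. Up to then, the last three conditions in \eqref{eq:cond} hold with a margin of order $\ell$. By \eqref{eq:compare}, the first condition must fail, so the gate $(1,2)$ turns on.

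While it is active, this gate grows by at least $(2G-K-24)\eta\ge G\eta$ per step. It stays active, and $h_{12}\ge GT/2$ at step $\lfloor T/\eta\rfloor$. All eight particles have speed at most $2G$, so every activation is at most $5GT$. The positive entries of $\Gamma$ have sum at most $3K$. Consequently
\[
p^2(\Loss-\log p)=\sum_{i,j}\Gamma_{ij}h_{ij}+O_*(\delta^2)
\le-\tfrac12G^2T+15KGT+O_*(\delta^2)\le-\delta .
\]

\subsection{Counting the initial conditions}

Tile $\R^{3p}$ by cubes of side $12K\eta$. As $\eta\to0$, the cubes contained in $W$ have total volume tending to $|W|$. By Lemma~\ref{lem:arrive} and the preceding subsection, each outcome occupies at least a fraction $(6K)^{-3p}$ of every such cube. Both inequalities of Theorem~\ref{thm:gd} follow, with $c=\min\{(6K)^{-3p},\delta/p^2\}$.

Suppose that $\Phi_{\eta,T}\to\Phi$ in measure on $W$ along some sequence. Then $\Loss\circ\Phi_{\eta,T}\to\Loss\circ\Phi$ in measure. Let $Z=\{\theta_0\in W:\Loss(\Phi(\theta_0))>\log p-c/2\}$. By the Lebesgue density theorem, either $Z$ or $W\setminus Z$ fills more than a fraction $1-c$ of some ball in $W$. The first case contradicts the second inequality on that ball. Since dead states have loss $\log p$, the second case contradicts the first inequality. This proves Theorem~\ref{thm:gd}.\qed

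\begin{thebibliography}{99}

\bibitem{aubin} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.

\bibitem{colombo} A. Colombo and M. R. Jeffrey, \emph{Nondeterministic chaos, and the two-fold singularity in piecewise smooth flows}, SIAM J. Appl. Dyn. Syst. \textbf{10} (2011), 423--451.

\bibitem{dieci} L. Dieci and C. Elia, \emph{Piecewise smooth systems near a co-dimension 2 discontinuity manifold: can one say what should happen?}, Discrete Contin. Dyn. Syst. Ser. S \textbf{9} (2016), 1039--1068.

\bibitem{du} S. S. Du, W. Hu, and J. D. Lee, \emph{Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced}, NeurIPS, 2018.

\bibitem{guglielmi} N. Guglielmi and E. Hairer, \emph{Classification of hidden dynamics in discontinuous dynamical systems}, SIAM J. Appl. Dyn. Syst. \textbf{14} (2015), 1454--1477.

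\bibitem{harrison} J. M. Harrison and M. I. Reiman, \emph{Reflected Brownian motion on an orthant}, Ann. Probab. \textbf{9} (1981), 302--308.

\bibitem{he} J. He, L. Wang, S. Chen, and Z. Yang, \emph{On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking}, arXiv:2602.16849, 2026.

\bibitem{levine} L. Levine, Problem MAIS-O60, as formulated in \cite[Problem~1.3]{memana}.

\bibitem{li} X. Li, R. Zhou, and X. Yan, \emph{Branch geometry and finite-radius sensitivity of hard-ReLU training}, arXiv:2608.30960, 2026.

\bibitem{lyu} K. Lyu, Z. Li, R. Wang, and S. Arora, \emph{Gradient descent on two-layer nets: margin maximization and simplicity bias}, arXiv:2110.13905, 2021.

\bibitem{min} H. Min, E. Mallada, and R. Vidal, \emph{Early neuron alignment in two-layer ReLU networks with small initialization}, arXiv:2307.12851, 2023.

\bibitem{morwani} D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade, \emph{Feature emergence via margin maximization: case studies in algebraic tasks}, arXiv:2311.07568, 2023.

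\bibitem{nanda} N. Nanda, L. Chan, T. Lieberum, J. Smith, and J. Steinhardt, \emph{Progress measures for grokking via mechanistic interpretability}, ICLR, 2023.

\bibitem{memana} G. Neelakantan Memana, \emph{A counterexample to Fourier alignment in single-neuron modular addition}, arXiv:2608.04451, 2026.

\end{thebibliography}

\end{document}
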